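# A randomized Jacobian-free scheme of optimal order for the Hamilton-Jacobi equation of index 2 differential-algebraic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the discounted control of an index 2 differential-algebraic system with $n$ states, $q$ constraints, bounded Lipschitz reduced data and a compact control set. When the value function has Hölder exponent $\gamma$, Bonnans, Chartier and Zidani proved an error bound $O((h+\delta)^{\gamma/2})$ for an upwind scheme. Here $\delta$ is the space step and $h$ is the step used to solve the constraint without its Jacobian. From the same nodal data we compute, with high probability, an approximation whose uniform error on a given ball is $O((h+\delta)^{\gamma})$. No method using only these data can guarantee a better exponent. Up to logarithmic factors, the method stores $\delta^{-n}$ numbers and performs $\delta^{-n-1}$ arithmetic operations and pointwise optimizations of the Hamiltonian, which is the usual count for value iteration on the upwind scheme. If the value is wanted on one constraint manifold and $h\le\delta$, then $n$ is replaced by $n-q$.

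**Keywords:** optimal control, differential-algebraic system, Hamilton-Jacobi-Bellman equation, error estimates, complexity, splines, saddle point methods.

## 1. Introduction

This paper deals with the accuracy and the cost of computing the value function of an optimal control problem governed by a differential-algebraic system. This function is the viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation, and in general it is only Hölder continuous, with some exponent $\gamma\le1$. The classical error estimates, due to Crandall and Lions (1984) and to Capuzzo Dolcetta and Ishii (1984), lose half of this exponent. Bonnans, Chartier and Zidani (2003) extended them to systems of index 2 whose constraint can be evaluated but not differentiated. They obtain the algebraic variable from an implicit step of length $h$, and their Theorem 6.1 bounds the error of the upwind scheme with space step $\delta$ by $C(h+\delta)^{\gamma/2}$.

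The loss can be avoided in time: Sandberg (2008) proved that the Euler method has order one even for nonconvex differential inclusions. In space, numerical diffusion is the obstacle. Semi-Lagrangian estimates of the form $(\tau+\delta/\sqrt\tau)^\gamma$, with time step $\tau$, give at best the order $2\gamma/3$; see Philipp, Aragone and Parente (2014) for such an estimate with monotone controls. Stronger conclusions come with further assumptions. De Frutos and Novo (2023) state a first order bound for piecewise linear interpolation on a bounded invariant domain, with a large discount and Lipschitz controls; in our setting that scheme can have an error of order $\sqrt\delta$ (Remark 7.1). Basti and Camilli (2025) obtain order one in $L^1$ from semiconcavity. Akian, Gaubert and Liu (2023) obtain low complexity near optimal trajectories under regularity assumptions.

We prove that the nodal data of the upwind scheme suffice for a uniform error $C(h+\delta)^\gamma$ on bounded sets, with high probability. Up to logarithms, the work is that of $1/\delta$ sweeps over the grid (Theorem 6.1). As in the upwind scheme, we suppose that the Hamiltonian can be optimized at a node. The discount is any positive number, and no convexity, semiconcavity or regularity of optimal controls is required.

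For a Lipschitz value function, accuracy $\varepsilon$ thus costs about $\varepsilon^{-n-1}$ operations. This is less than the number of unknowns of a scheme of order $1/2$ when $n\ge2$, and of a scheme of order $2/3$ when $n\ge3$. On one constraint manifold the cost is about $\varepsilon^{-(n-q)-1}$. The method is randomized and not monotone. Its logarithmic factors have a degree that grows with $n$, so the gain is asymptotic, and we report no computations.

Several ingredients are known. The duality between subsolutions and occupation measures is treated in Vinter (1993) and Lasserre et al. (2008). The smoothing of subsolutions is used in Krylov (2000) and Barles and Jakobsen (2002). Approximate linear programs and saddle point methods for Markov decision problems appear in de Farias and Van Roy (2003) and Jin and Sidford (2020), and successive halving of the error in Sidford et al. (2018). Our solver adapts that of Sherman (2017).

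Bas-Serrano and Neu (2019) showed that the dual solution of a reduced saddle point problem can define a poor policy, unless the approximation spaces satisfy a coherence condition. Our main step resolves the corresponding difficulty for the HJB equation. Splines of logarithmic order nearly commute with translations, and this allows us to turn the dual solution into random paths whose velocities are admissible up to $O(h+\delta)$. These paths certify the computed value at half of the nodes on average. Repeating the computation for the remaining nodes gives the uniform estimate.

Section 2 states the hypotheses, and Section 3 regularizes the value function. Section 4 introduces the nodal data and the splines. Section 5 studies the discrete saddle point problem. The algorithm and the main theorem are in Section 6, and Section 7 gives examples showing sharpness.

## 2. Setting of the problem and hypotheses

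Let $U\subset\mathbb R^m$ be nonempty and compact, let $\lambda>0$, and let $1\le q\le n$. For measurable controls with values in $U$, consider

$$\dot y=f(y,z,u),\qquad g(y)=g(x),\qquad y(0)=x, \tag{1}$$

where $y(t)\in\mathbb R^n$, $z(t)\in\mathbb R^q$ and $g:\mathbb R^n\to\mathbb R^q$. The value function is

$$V(x)=\inf_{u(\cdot)}\int_0^\infty \ell(y(t),z(t),u(t))e^{-\lambda t}\,dt. \tag{2}$$

We assume the following, with constants uniform on $\mathbb R^n\times\mathbb R^q\times U$.

**H1** The function $\ell$ is continuous, Lipschitz in $(y,z)$, and $|\ell|\le M_\ell$ with $M_\ell>0$.

**H2** The function $f$ is $C^1$ and Lipschitz in $(y,z)$, and $f_z$ is Lipschitz in $z$.

**H3** The function $g$ is $C^1$, and $g'$ is bounded and Lipschitz.

**H4** The matrix $g'(y)f_z(y,z,u)$ has a bounded inverse. The hidden constraint $g'(y)f(y,z,u)=0$ has a unique solution $z=Z(y,u)$, the function $Z$ is Lipschitz, and $f(y,Z(y,u),u)$ is bounded.

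REMARK 2.1 Bonnans, Chartier and Zidani (2003) ask that $f$ be bounded for all $z$. We weaken this, because by Hadamard's theorem the first part of H4 makes $z\mapsto g'(y)f(y,z,u)$ surjective. We add no hypothesis to theirs.

We write $|\cdot|$ for the Euclidean norm, and $t_+$, $t_-$ for positive and negative parts. Constants $C,c>0$ depend only on the dimensions, $\lambda$, the constants in H1–H4, and those in (4) and (5) below. The notation $\widetilde O$ hides a fixed power of $\log(2/\delta)$ and a constant that may also depend on the radius of the domain. Real arithmetic, comparisons, integer parts, elementary functions, evaluations of $g$ and uniform random draws each count as one operation.

## 3. Regularization of the continuous problem

Set $F(y,u)=f(y,Z(y,u),u)$ and $L(y,u)=\ell(y,Z(y,u),u)$. Define

$$\mathcal K(y)=\operatorname{co}\{(F,L)(y,u):u\in U\},\qquad H(y,p)=\max_{(v,l)\in\mathcal K(y)}(-v\cdot p-l).$$

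The sets $\mathcal K(y)$ are compact, uniformly bounded, and Lipschitz in $y$ for the Hausdorff distance $d_H$. It is classical (Bardi and Capuzzo-Dolcetta, 1997, Chapter III) that $V$ is Hölder continuous, that $|V|\le E_0:=M_\ell/\lambda$, and that $V$ is a viscosity solution of

$$\lambda V+H(y,\nabla V)=0\quad\text{in }\mathbb R^n. \tag{3}$$

Fix any $\gamma\in(0,1]$ and $\Lambda>0$ such that

$$|V(x)-V(y)|\le\Lambda|x-y|^\gamma\quad\text{for all }x,y. \tag{4}$$

For $0<\varrho\le1$, put $P=2\Lambda\varrho^{\gamma-1}$ and

$$V^+(y)=\max_x\{V(x)-P|x-y|\},\qquad V^-(y)=\min_x\{V(x)+P|x-y|\}.$$

LEMMA 3.1 *The functions $V^\pm$ are $P$-Lipschitz, and*

$$V-\Lambda\varrho^\gamma\le V^-\le V\le V^+\le V+\Lambda\varrho^\gamma .$$

*In the viscosity sense,*

$$\lambda V^++H(y,\nabla V^+)\le C\varrho^\gamma,\qquad \lambda V^-+H(y,\nabla V^-)\ge-C\varrho^\gamma .$$

*Proof.* The Lipschitz bound is immediate. An extremal point $x$ satisfies $P|x-y|\le\Lambda|x-y|^\gamma$. Hence $|x-y|\le\varrho$, and the bounds on $V^\pm$ follow.

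Suppose that $V^+-\varphi$ has a local maximum at $y$, with $\varphi\in C^1$. Then $p=\nabla\varphi(y)$ satisfies $|p|\le P$. If $x$ is extremal for $y$, we have $V(x+e)-P|x-y|\le V^+(y+e)$, with equality at $e=0$. So $V-\varphi(\cdot+y-x)$ has a local maximum at $x$, and (3) gives

$$\lambda V^+(y)\le\lambda V(x)\le-H(x,p)\le-H(y,p)+C\varrho(1+P).$$

The argument for $V^-$ is symmetric. ■

## 4. Numerical tools

### 4.1. The nodal data

The first lemma is a version of Theorem 4.2 and estimate (23) of Bonnans, Chartier and Zidani (2003).

LEMMA 4.1 *There are $h_0\in(0,1/2]$ and $r_1>0$ such that, for $0<h\le h_0$, the equation*

$$g(x+hf(x,z,u))=g(x)$$

*has a unique solution $z^h(x,u)$ within distance $r_1$ of $Z(x,u)$. It is continuous in $u$, and $|z^h-Z|\le Ch$.*

*Proof.* Put $\Gamma(z)=h^{-1}(g(x+hf(x,z,u))-g(x))$ and $A=g'(x)f_z(x,Z,u)$. By H2–H4, $|\Gamma(Z)|\le Ch$, and $|\Gamma'(z)-A|\le C(h+|z-Z|)$ for $|z-Z|\le1$. Choose $r_1$ and then $h_0$ small. The map $z\mapsto z-A^{-1}\Gamma(z)$ is then a contraction of ratio $1/2$ of the closed ball of centre $Z$ and radius $r_1$. It moves the centre by at most $Ch$ and depends continuously on $u$. ■

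Let $F^h,L^h$ be the values of $f,\ell$ at $(x,z^h(x,u),u)$. The equation for $z^h$ contains no derivative of the data.

From now on $0<h\le h_0$, $0<\delta\le1/2$ and $\varrho=h+\delta$. The *nodes* are the points of $\delta\mathbb Z^n$. The *cell* of a node $x$ is $x+[-\delta/2,\delta/2)^n$, and $[y]$ denotes the node whose cell contains $y$. To each node we attach

$$\mathcal K_x=\operatorname{co}\{(F^h,L^h)(x,u):u\in U\}.$$

We shall use only that $\mathcal K_x$ is nonempty, compact and convex, and that

$$d_H(\mathcal K_x,\mathcal K(x))\le C\varrho. \tag{5}$$

Given a node $x$ and $p\in\mathbb R^n$, a *call* returns a pair $(v,l)\in\mathcal K_x$ minimizing $v\cdot p+l$. For the sets above, this means minimizing $F^h(x,u)\cdot p+L^h(x,u)$ over $U$.

Let $H_x(p)=\max_{\mathcal K_x}(-v\cdot p-l)$, and let $M\ge1$ be a constant bounding the norms of all elements of the sets $\mathcal K_x$. If $|y-x|_\infty\le(3+M)\delta$, then (5) and the hidden constraint give

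$$|H_x(p)-H(y,p)|\le C\varrho(1+|p|),\qquad |g'(y)v|\le C\varrho\quad\text{for }(v,l)\in\mathcal K_x. \tag{6}$$

### 4.2. Splines of logarithmic order

For $\nu\ge4$, let $B$ be the convolution of $\nu$ copies of the indicator of $[-1/2,1/2]$. For $i\in\mathbb Z^n$, set

$$\xi_i=\frac{\delta i}{\nu},\qquad B_i(y)=\prod_{k=1}^nB\Big(\frac{\nu y_k}{\delta}-i_k\Big),\qquad \langle\varphi\rangle=\Big(\frac\nu\delta\Big)^n\int_{\mathbb R^n}\varphi\,dy .$$

The functions $B_i$ are nonnegative and $C^2$, and vanish for $|y-\xi_i|_\infty\ge\delta/2$. They satisfy $\sum_iB_i=1$, $\langle B_i\rangle=1$ and $B_i(\xi_j)=B_j(\xi_i)$. Put

$$R(y,y')=\sum_iB_i(y)B_i(y'),\qquad R_i=R(\xi_i,\cdot).$$

Then $R(y,y')=0$ for $|y-y'|_\infty\ge\delta$, while $\sum_iR_i=1$ and $\langle R_i\rangle=1$.

For a bounded sequence $w$ and a bounded Borel function $J$, define

$$Sw=\sum_jw_jB_j,\qquad \widetilde Sw=\sum_iSw(\xi_i)B_i=\sum_jw_jR_j,\qquad (\Pi J)_j=\langle B_jJ\rangle .$$

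In particular, $S\Pi J(\xi_i)=\langle R_iJ\rangle$.

LEMMA 4.2 *Let $\nu=\lceil C_1\log(1/\delta)\rceil$, with $C_1$ large enough in terms of $n$ and $M$, and let $\omega=nM\nu^2/\delta$. Then $\omega e^{-\omega\delta}\le\delta$, and*

$$\Big|\nabla\widetilde Sw(y)-\sum_iB_i(y)\nabla Sw(\xi_i)\Big|\le\delta\|w\|_\infty, \tag{7}$$

$$\big|\nabla S\Pi J(\xi_i)+\langle J\nabla R_i\rangle\big|\le\delta\|J\|_\infty, \tag{8}$$

$$\big\langle(|v\cdot\nabla R_i|-\omega R_i)_+\big\rangle\le\delta\quad\text{for }|v|\le M. \tag{9}$$

*Proof.* For fixed $s,t$, the function $a\mapsto\sum_jB(s+a-j)B(t+a-j)$ is 1-periodic, with values in $[0,1]$. Its Fourier coefficient of index $k\ne0$ has modulus at most

$$\int|\widehat B(\tau)|\,|\widehat B(k-\tau)|\,d\tau\le2\Big(\frac2{\pi|k|}\Big)^\nu .$$

Indeed, $\widehat B(\tau)=(\sin(\pi\tau)/(\pi\tau))^\nu$, $\int|\widehat B|\le1$, and one of $|\tau|$, $|k-\tau|$ is at least $|k|/2$. The derivative of this periodic function is therefore bounded by $C(2/\pi)^\nu$. Taking tensor products, we find that $\mathcal E=(\nabla_y+\nabla_{y'})R$ satisfies

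$$|\mathcal E|\le C\nu\delta^{-1}(2/\pi)^\nu .$$

Since $\nabla B_j(\xi_i)=-\nabla B_i(\xi_j)$, the vector in (7) equals $\sum_jw_j\mathcal E(y,\xi_j)$. This sum has at most $(2\nu)^n$ nonzero terms. The vector in (8) equals $\langle J\mathcal E(\xi_i,\cdot)\rangle$, whose integrand vanishes outside a cube of side $2\delta$. So (7) and (8) hold once $C\nu^{n+1}(2/\pi)^\nu\le\delta^2$.

Let $N_\nu(t)=B(t-\nu/2)$. The usual B-spline identities are

$$(\nu-1)N_\nu(t)=tN_{\nu-1}(t)+(\nu-t)N_{\nu-1}(t-1),\qquad N_\nu'(t)=N_{\nu-1}(t)-N_{\nu-1}(t-1).$$

They give $|N_\nu'|\le\nu N_\nu$ on $[1,\nu-1]$. On each of $[0,1]$ and $[\nu-1,\nu]$, the integral of $|N_\nu'|$ is $1/(\nu-1)!$. Hence

$$\big\langle(|v\cdot\nabla B_j|-\omega B_j)_+\big\rangle\le\frac{2nM\nu}{\delta(\nu-1)!}.$$

The same bound holds for $R_i$, which is a convex combination of the $B_j$. All the required inequalities hold when $C_1$ is large. ■

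We keep these values of $\nu$ and $\omega$.

## 5. Analysis of the discrete saddle point problem

### 5.1. A solver using calls

We combine the dual extrapolation of Nesterov (2007) with a regularizer of the kind introduced by Sherman (2017); see also Jambulapati and Tian (2023). We give a proof because our dual variables include convex sets known only through calls.

Let $\mathcal I$ be finite, and let $\mathcal J$ be the union of sets $\mathcal J_\iota$, $\iota\in\mathcal I$, each having at most $s\ge1$ elements. For $a\in[-1,1]^{\mathcal J}$, write $a_\iota$ for its restriction to $\mathcal J_\iota$. Let $\mathcal C_\iota$ be nonempty compact convex subsets of the unit ball of $\mathbb R^{n+1}\times\mathbb R$. A call to $\mathcal C_\iota$ minimizes $v\cdot p+l$ on it. The vectors

$$\zeta=(\mu_\iota,\mu_\iota v_\iota,\mu_\iota l_\iota)_{\iota\in\mathcal I},\qquad \mu\text{ a probability vector},\quad(v_\iota,l_\iota)\in\mathcal C_\iota,$$

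form a compact convex set. Given a vector $d_0$, vectors $d_\iota$ and matrices $A_\iota$, consider the biaffine function

$$\mathcal L(a,\zeta)=d_0\cdot a+\sum_\iota\mu_\iota\big(v_\iota\cdot(A_\iota a_\iota+d_\iota)+l_\iota\big).$$

The *gap* of $(\bar a,\bar\zeta)$ is $\max_a\mathcal L(a,\bar\zeta)-\min_\zeta\mathcal L(\bar a,\zeta)$.

LEMMA 5.1 *Suppose that $|d_0|_1$ and the operator norms of the $A_\iota$ are at most $A$, and let $0<\varepsilon\le A$. A pair with gap at most $\varepsilon$ can be computed with $QA/\varepsilon$ calls to each set, $Q|\mathcal I|A/\varepsilon$ operations and storage $Q|\mathcal I|$. Here $Q$ is a polynomial in $s$ and $\log(2|\mathcal I|A/\varepsilon)$ that depends only on $n$.*

*Proof. Step 1: the regularizer.* For $\mathbf z=(a,\zeta)$, set

$$\Phi(\mathbf z)=\sum_\iota\mu_\iota\big(|a_\iota|^2+|v_\iota|^2+l_\iota+8s\log\mu_\iota\big),$$

$$D(\mathbf z,\mathbf z')=\Phi(\mathbf z)+\Phi(\mathbf z')-2\Phi\big(\tfrac12(\mathbf z+\mathbf z')\big).$$

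The oscillation of $\Phi$ is at most $\Phi_0=s+3+8s\log|\mathcal I|$.

Consider the contribution $D_\iota$ of one index, which we drop from the variables, and write $\mathbf v=\mu v$. Represent the two points as $a\pm\dot a$, $\mu(1\pm t)$, $\mathbf v\pm\dot{\mathbf v}$, with $|t|\le1$. We may assume $\mu>0$. The terms $\mu|a|^2$, $|\mathbf v|^2/\mu$ and $\mu\log\mu$ contribute, respectively, at least

$$2\mu|\dot a|^2+4\mu t\,a\cdot\dot a\ge\mu|\dot a|^2-4s\mu t^2,$$

$$2|\dot{\mathbf v}-t\mathbf v|^2/\mu\ge|\dot{\mathbf v}|^2/\mu-2\mu t^2,$$

$$\mu\big((1+t)\log(1+t)+(1-t)\log(1-t)\big)\ge\mu t^2 .$$

The term $\mu l$ is linear in $\zeta$. Let $\sigma$ be the sum of the two masses, and let $\Delta$ denote differences between the two points. With the convention $0/0=0$, we obtain

$$D_\iota\ge\frac\sigma8|\Delta a|^2+\frac{|\Delta\mathbf v|^2+(\Delta\mu)^2}{2\sigma}. \tag{10}$$

Now take three points, and use subscripts $12$ and $23$ for the two consecutive pairs. We have $\sigma_{12}\le(\Delta_{12}\mu)^2/\sigma_{12}+4\sigma_{23}$ and $|\Delta_{23}a|^2\le4s$. Thus (10) gives

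$$|\Delta_{12}\mathbf v|\,|\Delta_{23}a|\le\frac{|\Delta_{12}\mathbf v|^2}{2\sigma_{12}}+\frac{\sigma_{12}}2|\Delta_{23}a|^2\le4sD_{\iota,12}+16D_{\iota,23}.$$

The same inequality holds with the pairs exchanged. Put $\mathcal G=(\nabla_a\mathcal L,-\nabla_\zeta\mathcal L)$ and $\tau=1/(20sA)$. Summing over $\iota$ yields

$$\tau\big(\mathcal G(\mathbf z_2)-\mathcal G(\mathbf z_1)\big)\cdot(\mathbf z_3-\mathbf z_2)\le D(\mathbf z_1,\mathbf z_2)+D(\mathbf z_2,\mathbf z_3). \tag{11}$$

*Step 2: the iteration.* Let $\Psi_G(\mathbf z)=G\cdot\mathbf z-\Phi(\mathbf z)$ and $\epsilon_1=\tau\varepsilon/8$. If $\mathbf z$ maximizes $\Psi_G$ within $\epsilon_1$, comparison with the midpoint shows that

$$\Psi_G(\mathbf z')\le\Psi_G(\mathbf z)-D(\mathbf z,\mathbf z')+2\epsilon_1\quad\text{for all }\mathbf z'. \tag{12}$$

Start from $G_0=0$. At step $k$, find $\mathbf z_k'$ maximizing $\Psi_{G_k}$ within $\epsilon_1$, and then $\mathbf z_k$ maximizing $\Psi_{G_k+\tau\mathcal G(\mathbf z_k')}$ within $\epsilon_1$. Set $G_{k+1}=G_k+\tau\mathcal G(\mathbf z_k)$. Two applications of (12), followed by (11), give for all $\mathbf z$

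$$\Psi_{G_k}(\mathbf z)+\tau\mathcal G(\mathbf z_k)\cdot(\mathbf z-\mathbf z_k)\le\max\Psi_{G_k}+4\epsilon_1 .$$

Hence $\max\Psi_{G_{k+1}}\le\max\Psi_{G_k}+\tau\mathcal G(\mathbf z_k)\cdot\mathbf z_k+4\epsilon_1$. After $T$ steps,

$$\tau\sum_{k<T}\mathcal G(\mathbf z_k)\cdot(\mathbf z-\mathbf z_k)\le\Phi_0+4T\epsilon_1 .$$

If $\mathbf z_k=(a^k,\zeta^k)$, the summand equals $\mathcal L(a,\zeta^k)-\mathcal L(a^k,\zeta)$. So for $T=\lceil2\Phi_0/(\tau\varepsilon)\rceil$, the average of the $\mathbf z_k$ has gap at most $\varepsilon$.

*Step 3: the inner maximizations.* Each function to be maximized has the form

$$G^a\cdot a-\sum_\iota\mu_\iota\big(|a_\iota|^2+8s\log\mu_\iota+\kappa_\iota\big),\qquad \kappa_\iota=|v_\iota|^2-G^\iota\cdot v_\iota+\beta l_\iota,$$

with $\beta\ge1$ and $|G^a|_1\le T$.

We first minimize each $\kappa_\iota$ within $\epsilon_1/2$. By the minimax theorem, its minimum is

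$$\max_{|p|\le1}\Big\{-|p|^2+\min_{(v,l)\in\mathcal C_\iota}\big((2p-G^\iota)\cdot v+\beta l\big)\Big\}.$$

The function in braces is concave and 4-Lipschitz on the ball, and one call gives its value and a supergradient. In fixed dimension, the ellipsoid method finds the maximum of such a function within $\epsilon_1/2$ after $O(\log(1/\epsilon_1))$ calls (Bubeck, 2015, Section 2.2).

Let $\mathcal C'$ be the convex hull of the returned points. The same run is valid with $\mathcal C'$ in place of $\mathcal C_\iota$. Therefore the minima of $\kappa_\iota$ over these two sets differ by at most $\epsilon_1/2$. We minimize this convex quadratic function over $\mathcal C'$ by inspecting the simplices spanned by at most $n+3$ returned points.

With the $\kappa_\iota$ fixed, the partial maximizers in $\mu$ and in $a$ are

$$\mu_\iota\ \propto\ \exp\Big(-\frac{\kappa_\iota+|a_\iota|^2}{8s}\Big),\qquad a_j=\operatorname{proj}_{[-1,1]}\frac{G^a_j}{2\sum_{\iota:\,j\in\mathcal J_\iota}\mu_\iota}.$$

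A change of size $t$ in $a$, in the maximum norm, changes each $\log\mu_\iota$ by at most $t/2$. It therefore changes each new $a_j$ by at most $t/2$. The composite map is thus a contraction, and its fixed point is the $a$-component of the joint maximizer. After maximization in $\mu$, the objective is $(T+2s)$-Lipschitz in $a$ for the maximum norm. So $O(\log((T+2s)/\epsilon_1))$ alternations give accuracy $\epsilon_1/2$. The stated counts follow. ■

### 5.2. The discrete problem and a lower estimate

Fix $\theta=1/40$. For a node $x$, let

$$\chi_x(y)=c_1\Big(\sqrt{1+|y-x|^2+\varrho^{-2}|g(y)-g(x)|^2}-1\Big).$$

By (6), we can choose the constant $c_1>0$ so that

$$|v\cdot\nabla\chi_x(y)|\le\lambda\theta\quad\text{for all }y\text{ and all }(v,l)\in\mathcal K_{[y]}. \tag{13}$$

A set of nodes $X'$ *surrounds* $X$ if its cells cover every point $y$ such that, for some $x\in X$, either $|y-x|_\infty\le(2+M)\delta$ or $\chi_x(y)\le6$.

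Let $X,X',X''$ be finite sets of nodes, each surrounding the preceding one. Let $\mathcal D'$ and $\mathcal D''$ be the unions of the cells of $X'$ and $X''$. Suppose we are given a nonempty set $\mathcal T\subset X$, a number $E\in(0,E_0]$, and a function $W$ on $\mathcal D''$ that is constant on cells. Write $\operatorname{av}$ for the average over $x\in\mathcal T$.

A *row* is a pair $\iota=(x,i)$ with $x\in X'$ and $|\xi_i-x|_\infty\le\delta$. The primal unknowns are the $w_j$ such that $|\xi_j-\xi_i|_\infty<\delta/2$ for some row; the other coefficients are zero. For these unknowns, the support of $B_j$ lies in $\mathcal D''$. We impose

$$|w_j-W(\xi_j)|\le4E. \tag{14}$$

The dual unknown $\zeta$ assigns to each row $\iota=(x,i)$ a mass $\mu_\iota\ge0$ and a pair $(v_\iota,l_\iota)\in\mathcal K_x$, with $\sum\mu_\iota\le1$. The function to be maximized in $w$ and minimized in $\zeta$ is

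$$\mathcal L(w,\zeta)=\operatorname{av}\widetilde Sw(x)-\frac1\lambda\sum_{\iota}\mu_\iota\big(\lambda Sw(\xi_i)-v_\iota\cdot\nabla Sw(\xi_i)-l_\iota\big). \tag{15}$$

To apply Lemma 5.1, write $w_j=W(\xi_j)+4Ea_j$ and multiply (15) by $\lambda/(M+\lambda)$. Take

$$\mathcal C_\iota=\Big\{\frac{((v,-\lambda),l)}{M+\lambda}:(v,l)\in\mathcal K_x\Big\},\qquad A_\iota a_\iota+d_\iota=(\nabla Sw(\xi_i),Sw(\xi_i)),$$

and add one index with $\mathcal C_\iota=\{0\}$ to carry the unused mass. Then $s=\nu^n$ and $A=CE\nu/\delta$ are admissible. Consequently we can compute a pair $(w,\zeta)$ with gap at most $\theta E$ in (15), using $\widetilde O(|X'|/\delta)$ operations and $\widetilde O(1/\delta)$ calls per node. Here we use $\log|X'|=\widetilde O(1)$, which holds for all the sets below.

For this pair, put

$$r=\max_{(x,i)}\big(\lambda Sw(\xi_i)+H_x(\nabla Sw(\xi_i))\big)_+,\qquad \underline V=\widetilde Sw-r/\lambda .$$

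Since $\min_{\zeta'}\mathcal L(w,\zeta')=\operatorname{av}\underline V(x)$, the gap condition reads

$$\mathcal L(w',\zeta)\le\operatorname{av}\underline V(x)+\theta E\quad\text{for all }w'\text{ satisfying (14)}. \tag{16}$$

Let $\varepsilon_*=C_*\varrho^\gamma$. We take $C_*$ so large that $\varepsilon_*$ bounds $\Lambda\varrho^\gamma$, the differences $|V(y)-V(y')|$ for $|y-y'|_\infty\le2\delta$, and the terms of order $\varrho^\gamma$ or $\delta$ indicated in the next two proofs. The constants in those terms do not depend on $C_*$. Both lemmas assume that

$$|W-V|\le E\ \text{ on }\mathcal D'',\qquad \varepsilon_*\le\theta E. \tag{17}$$

LEMMA 5.2 *Under (17), $\underline V(x)\le V(x)+2\theta E$ for all $x\in\mathcal T$.*

*Proof.* Let $y\in\mathcal D'$. Whenever $B_i(y)>0$, the pair $([y],i)$ is a row. Average the inequalities defining $r$ with the weights $B_i(y)$. By convexity of $H_{[y]}$, (7), and $\|w\|_\infty\le6E_0$,

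$$\lambda\underline V(y)+H_{[y]}(\nabla\underline V(y))\le C\delta .$$

By (13), the $C^1$ function $\varphi=\underline V-E\chi_x$ therefore satisfies

$$\lambda\varphi(y)+H_{[y]}(\nabla\varphi(y))\le\lambda\theta E+C\delta\quad\text{on }\mathcal D'. \tag{18}$$

Let $y$ maximize $\varphi-V^-$ on the compact set $\{\chi_x\le6\}\subset\mathcal D'$. By (14) and (17), $\widetilde Sw(y)\le V(y)+5E+\varepsilon_*$. So if $\chi_x(y)=6$, the maximum is at most $5E+2\varepsilon_*-6E\le0$.

Otherwise $y$ is a local maximum, and $|\nabla\varphi(y)|\le P$. Lemma 3.1, (6) and (18) give

$$(\varphi-V^-)(y)\le\theta E+C\varrho^\gamma\le\theta E+\varepsilon_* .$$

In both cases $\underline V(x)=\varphi(x)\le V^-(x)+2\theta E\le V(x)+2\theta E$. ■

### 5.3. Random paths and an upper estimate

For each row $\iota=(x,i)$, define

$$\psi_\iota=(\lambda+\omega)R_i+v_\iota\cdot\nabla R_i .$$

We build a random path made of straight segments, in the spirit of piecewise deterministic samplers (Bierkens, Fearnhead and Roberts, 2019). At a point $y\in\mathcal D''$, the path ends if all the numbers $\mu_\iota\psi_\iota(y)_+$ vanish. Otherwise it takes the following step.

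1. Draw a row $\iota$ with probability proportional to $\mu_\iota\psi_\iota(y)_+$.
2. Draw an independent exponential variable of rate $\omega$, and let $t$ be its minimum with $\delta$.
3. Move to $y+tv_\iota$ in time $t$, with running cost $l_\iota$.

A row $(x,i)$ can be drawn only if $|y-x|_\infty<2\delta$. Hence the path stays in $\mathcal D''$.

Let $y_k$ and $t_k$ be the position and the time after $k$ steps, and let $l(\cdot)$ be the running cost along the path. For each step reached, including $k=0$, set

$$Y_k=\int_0^{t_k}e^{-\lambda t}l(t)\,dt+e^{-\lambda t_k}\big(W(y_k)+E\big).$$

We may regard all durations as drawn in advance, so that $t_k$ is always defined. Each duration is at least $1/\omega$ with probability $1/e$. We can thus fix $K=O(\omega)$ such that $\mathbb Ee^{-\lambda t_K}\le\theta$.

For each $x\in\mathcal T$, draw $j$ with probability $R_j(x)$, and then draw $y_0$ with density $(\nu/\delta)^nB_j$. The second draw amounts to adding $\nu$ uniform vectors to $\xi_j$. Run the path from $y_0$ for at most $K$ steps, and put

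$$\overline V(x)=\min_{k\le K}Y_k .$$

Each step involves $O(\nu^n)$ rows, so this costs $\widetilde O(1/\delta)$ operations per node.

LEMMA 5.3 *Under (17), $\overline V(x)\ge V(x)-2\theta E$ for every $x\in\mathcal T$ and every outcome. Moreover,*

$$\operatorname{av}\mathbb E\big(\overline V(x)-\underline V(x)\big)\le5\theta E. \tag{19}$$

*Proof. Step 1: bounds along each path.* Set $\phi=V^+-C\varrho^\gamma$. By Lemma 3.1 and (6), we can choose $C$ so that $\phi\le V$ and

$$\lambda\phi+H_x(\nabla\phi)\le0\quad\text{a.e. in }\{|y-x|_\infty\le(3+M)\delta\},$$

for every node $x$. By the choice of $C_*$, also $\phi\ge V-\varepsilon_*$. Fix $(v,l)\in\mathcal K_x$, integrate along almost every segment of direction $v$, and use continuity. This gives

$$\phi(y)\le l\int_0^te^{-\lambda t'}dt'+e^{-\lambda t}\phi(y+tv)\quad\text{for }|y-x|_\infty\le2\delta,\ 0\le t\le\delta. \tag{20}$$

On $\mathcal D''$ we have $0\le W+E-\phi\le3E$. Iterating (20) therefore gives $Y_k\ge\phi(y_0)$. The starting point associated with $x\in\mathcal T$ satisfies $|y_0-x|_\infty\le2\delta$, so $\overline V(x)\ge V(x)-2\varepsilon_*$. This proves the first assertion.

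Iterating (20) from step $K$ gives $Y_k\ge Y_K-3Ee^{-\lambda t_K}$ for $k\ge K$. Hence, if the path is continued without a limit on the number of steps,

$$\overline V(x)\le\inf_kY_k+3Ee^{-\lambda t_K}. \tag{21}$$

*Step 2: a competitor in (16).* For $y\in\mathcal D''$, let $J(y)$ be the expectation of $\inf_kY_k$ for the path started at $y$. Set $J=0$ elsewhere. This Borel function is used only in the proof. It satisfies

$$V-\varepsilon_*\le J\le W+E\le V+2E\quad\text{on }\mathcal D''.$$

Thus $|J|\le3E_0$, and $|(\Pi J)_j-W(\xi_j)|\le4E$ for every primal unknown. The other coefficients do not enter (15), so (16) applies to $w'=\Pi J$. The law of $y_0$ gives $\widetilde S\Pi J(x)=\mathbb EJ(y_0)$. By (21),

$$\mathbb E\overline V(x)\le\widetilde S\Pi J(x)+3\theta E. \tag{22}$$

*Step 3: the residual of the competitor.* With $t$ the random duration of one step, let

$$Q_\iota(y)=\mathbb E\Big[l_\iota\int_0^te^{-\lambda t'}dt'+e^{-\lambda t}J(y+tv_\iota)\Big].$$

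When a first step is taken, $\inf_{k\ge0}Y_k\le\inf_{k\ge1}Y_k$. The Markov property then gives

$$\sum_\iota\mu_\iota\psi_\iota(y)_+\big(J(y)-Q_\iota(y)\big)\le0. \tag{23}$$

At all other points of $\mathbb R^n$ the weights vanish, so (23) holds everywhere.

Without the truncation of $t$, the function $Q_\iota$ would be

$$Q^0_\iota(y)=\frac{l_\iota}{\lambda+\omega}+\omega\int_0^\infty e^{-(\lambda+\omega)t}J(y+tv_\iota)\,dt .$$

We have $|Q^0_\iota|\le C$ and $|Q_\iota-Q^0_\iota|\le Ce^{-\omega\delta}$. Also $\langle\psi_\iota\rangle=\lambda+\omega$, and $\langle(\psi_\iota)_-\rangle\le\delta$ by (9). Since $\omega e^{-\omega\delta}\le\delta$, integration of (23) yields

$$\sum_\iota\mu_\iota\big\langle\psi_\iota(J-Q^0_\iota)\big\rangle\le C\delta. \tag{24}$$

Differentiating $e^{-(\lambda+\omega)t}R_i(y-tv_\iota)$ in $t$ shows that

$$\int_0^\infty e^{-(\lambda+\omega)t}\psi_\iota(y-tv_\iota)\,dt=R_i(y).$$

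By Fubini's theorem, $\langle\psi_\iota Q^0_\iota\rangle=l_\iota+\omega\langle R_iJ\rangle$. Using (8), we obtain

$$\begin{aligned}\big\langle\psi_\iota(J-Q^0_\iota)\big\rangle&=\lambda\langle R_iJ\rangle+v_\iota\cdot\langle J\nabla R_i\rangle-l_\iota\\&=\lambda S\Pi J(\xi_i)-v_\iota\cdot\nabla S\Pi J(\xi_i)-l_\iota+O(\delta).\end{aligned}$$

Thus (24) and (15) give

$$\operatorname{av}\widetilde S\Pi J(x)\le\mathcal L(\Pi J,\zeta)+C\delta\le\mathcal L(\Pi J,\zeta)+\varepsilon_* .$$

Together with (16) and (22), this proves (19). ■

## 6. Convergence and cost of the scheme

Given $r_0\ge1$, $\alpha\in\mathbb R^q$ and $b\in[0,\infty]$, we approximate $V$ on

$$\Omega=\{y:|y|\le r_0,\ |g(y)-\alpha|\le b\},$$

which we assume nonempty. The choice $b=\infty$ gives a ball, and $b=0$ gives a part of one constraint manifold.

For $j\ge1$, let $X_j$ be the set of nodes satisfying

$$|x|\le r_0+jC_2,\qquad |g(x)-\alpha|\le b+jC_2\varrho .$$

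Since $g$ is Lipschitz and $\delta\le\varrho$, we can fix $C_2$ so that the cells of $X_1$ cover $\Omega$ and each $X_{j+1}$ surrounds $X_j$.

**The algorithm.** Let $\eta\in(0,1/2]$, $k_0=\lceil\log_2(1/\delta)\rceil$, $E_k=2^{-k}E_0$ and $W_0=0$. For $k=0,\dots,k_0-1$, perform the following stage.

1. Put $j=2(k_0-k)-1$ and $(X,X',X'')=(X_j,X_{j+1},X_{j+2})$. Take $W=W_k$, $E=E_k$ and $\mathcal T=X$.
2. Repeat the following round $\lceil\log_2(k_0|X|/\eta)\rceil$ times, or until $\mathcal T$ is empty. Compute $\underline V$ and $\overline V$ as in Section 5, with new random draws. *Accept* each $x\in\mathcal T$ such that $\overline V(x)-\underline V(x)\le14\theta E$: record $\underline V(x)$ and remove $x$ from $\mathcal T$.
3. On the cell of an accepted node $x$, let $W_{k+1}$ be the projection of its recorded value onto $[W_k(x)-E,W_k(x)+E]$. On the other cells of $X$, let $W_{k+1}=W_k$.

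The output is $V_{h\delta}=W_{k_0}$. The algorithm does not use $\gamma$ or $\Lambda$.

THEOREM 6.1 *Assume H1–H4, and let $\gamma\in(0,1]$ be any Hölder exponent of $V$. Let $0<h\le h_0$, $0<\delta\le1/2$, and*

$$N=\delta^{-n}\min(1,b+h+\delta)^q .$$

*With probability at least $1-\eta$,*

$$\sup_{x\in\Omega}|V(x)-V_{h\delta}(x)|\le C(h+\delta)^\gamma, \tag{25}$$

*where $C$ is independent of $h$, $\delta$, $\eta$ and $\Omega$. The algorithm uses $\widetilde O(N)$ nodes and stored numbers, $\widetilde O(\delta^{-1}\log(1/\eta))$ calls at each node, and $\widetilde O(N\delta^{-1}\log(1/\eta))$ other operations.*

*If $\gamma$ and $\Lambda$ in (4) are known, a variant terminates almost surely and always returns a function satisfying (25). Its expected number of calls and operations is $\widetilde O(N/\delta)$.*

*Proof. One stage.* Suppose that (17) holds at the start of a stage, and condition on everything preceding one of its rounds. By Lemmas 5.2 and 5.3, the variables

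$$\overline V(x)-\underline V(x)+4\theta E,\qquad x\in\mathcal T,$$

are nonnegative, and the average of their expectations is at most $9\theta E$. A node remains in $\mathcal T$ only if its variable exceeds $18\theta E$. By Markov's inequality, the expected number of remaining nodes is at most $|\mathcal T|/2$. Therefore all nodes are accepted during the stage, except with probability at most $\eta/k_0$.

At an accepted node, the same lemmas give

$$-2\theta E\le V(x)-\underline V(x)\le16\theta E .$$

On its cell, the recorded value thus differs from $V$ by at most $17\theta E<E/2$. The projection cannot increase this error, because the interval contains all values of $V$ on that cell. So, when all nodes are accepted, $|W_{k+1}-V|\le E_{k+1}$ on the cells of $X$. These cells form the set $\mathcal D''$ of the next stage.

*The error.* Let $k_*$ be the first $k\le k_0$ such that $\theta E_k<\varepsilon_*$, or $k_0$ if there is none. Initially $|W_0-V|\le E_0$. By induction, $|W_{k_*}-V|\le E_{k_*}$ on $\Omega$ with probability at least $1-\eta$. Whatever happens at later stages, the projections ensure $|W_{k+1}-W_k|\le E_k$. Hence

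$$|V_{h\delta}-V|\le3E_{k_*}\le3\max(40\varepsilon_*,\delta E_0)\quad\text{on }\Omega,$$

which proves (25).

*The number of nodes.* By H2 and H4, $g'(x)$ has the bounded right inverse $f_z(g'f_z)^{-1}$. Thus $|g'(x)e|\ge c|e|$ for $e$ in the row space of $g'(x)$, which has dimension $q$. By H3, on a ball of fixed small radius about $x$ we have

$$|g(y)-g(y')|\ge\tfrac c2|y-y'|$$

whenever $y-y'$ belongs to that space. Fubini's theorem and a covering by such balls give, for $r'\ge1$ and $b'>0$,

$$\operatorname{vol}\{|y|\le r',\ |g(y)-\alpha|\le b'\}\le C(r')^n\min(1,b')^q. \tag{26}$$

Applying this to a set containing the cells of $X_j$, we obtain $|X_j|=\widetilde O(N)$ for $j\le2k_0+1$.

These nodes can be listed without scanning the whole grid. Subdivide an enclosing cube dyadically down to side $\delta$. Discard a cube when the value of $g$ at its centre and the Lipschitz bound show that it misses the band defining $X_j$. By (26), the number of retained cubes of side $t\ge\delta$ is $\widetilde O(t^{-n}\min(1,b+\varrho+t)^q)$. This is $\widetilde O(N)$ because $q\le n$.

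*The cost.* By Section 5, a round uses $\widetilde O(N)$ storage, $\widetilde O(N/\delta)$ operations and $\widetilde O(1/\delta)$ calls per node, whether or not (17) holds. There are $\widetilde O(\log(1/\eta))$ rounds in all.

If $\gamma$ and $\Lambda$ are known, we can compute $\varepsilon_*$ and $k_*$. The variant performs only the stages $k<k_*$, continues each until $\mathcal T$ is empty, and returns $W_{k_*}$. The accuracy at accepted nodes holds for every outcome. A stage needs more than $j$ rounds with probability at most $2^{-j}|X|$, so its expected number of rounds is $\widetilde O(1)$. ■

Write $d=n$ if $b=\infty$, and $d=n-q$ if $b=0$. In these two cases, taking $h=\delta$ in Theorem 6.1 gives accuracy $\varepsilon$ with $\varepsilon^{-(d+1)/\gamma}$ calls and operations, up to logarithms, whatever the control set.

When no routine for the calls is available, they can be answered from sampled values. We use the following result of Chan (1996). For fixed $k\ge2$, a sequence of $n_2$ ray shooting queries in an intersection of $n_1$ half-spaces of $\mathbb R^k$ can be answered, one at a time, in

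$$n_1+n_2+(n_1n_2)^{1-1/(\lfloor k/2\rfloor+1)}$$

operations, up to constant and logarithmic factors.

COROLLARY 6.1 *In addition to the hypotheses of Theorem 6.1, assume that $U=[0,1]^m$ with $m\ge1$, and that $F,L$ are uniformly Lipschitz in $u$. Let $b\in\{0,\infty\}$ and $h=\delta$, and fix $\eta$. Count an evaluation of $(F^h,L^h)$ as one operation. Then (25) is achieved with probability at least $1-\eta$ in $\widetilde O(\delta^{-d-\beta})$ operations in total, where*

$$\beta=\max\Big\{m,\ (m+1)\frac{k}{k+1}\Big\},\qquad k=\Big\lfloor\frac{n+1}2\Big\rfloor .$$

*In particular, $\beta<m+1$, and $\beta=m$ if $n\le2m$.*

*Proof.* In the definition of $\mathcal K_x$, replace $U$ by a grid of step at most $\delta$ with $O(\delta^{-m})$ points. Condition (5) still holds. A call is a vertical ray shooting query in the polyhedron

$$\{(p,t)\in\mathbb R^{n+1}:\ t\le F^h(x,u)\cdot p+L^h(x,u)\text{ for all grid controls }u\}.$$

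Apply Chan's result at each node, with $n_1=O(\delta^{-m})$ and $n_2=\widetilde O(1/\delta)$. ■

## 7. Test problems and sharpness

We first show that the exponent in (25) cannot be raised.

PROPOSITION 7.1 *Let $\gamma\in(0,1]$, $n=3$ and $q=1$. For each $\delta\le1/2$, there are two problems satisfying H1–H4 and (4), with constants independent of $\delta$, whose nodal data coincide for every $h$ and whose values at the origin differ by at least $c\delta^\gamma$. Hence any method using only these data has error at least $c\delta^\gamma/2$ on one of them, with probability at least $1/2$.*

*Proof.* Let $U$ be a single point. For $\sigma\in\{0,1\}$, take

$$g(y)=y_3,\qquad f=\big(1,\ \tanh y_2+\sigma\delta\sin^2(\pi y_1/\delta),\ z\big),\qquad \ell=\min(1,|y_2|).$$

Choose $\lambda=\gamma$ if $\gamma<1$, and $\lambda=2$ if $\gamma=1$. Hypotheses H1–H4 hold uniformly, $Z=z^h=0$, and the term containing $\sigma$ vanishes at all nodes.

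Two trajectories with initial distance $a$ are at distance at most $Cae^t$ at time $t$. Their costs differ by at most

$$\int_0^\infty e^{-\lambda t}\min(1,Cae^t)\,dt\le Ca^\gamma,$$

which proves (4).

For $\sigma=0$ we have $V(0)=0$. For $\sigma=1$, the component $y_2$ of the trajectory from the origin is nondecreasing, and

$$y_2(1)\ge\delta\int_0^1\sin^2(\pi t/\delta)\,dt\ge\delta/4 .$$

This gives $V(0)\ge c\delta$, which settles the case $\gamma=1$. Moreover $(\sinh y_2)'\ge\sinh y_2$, so $y_2(t)\ge1$ for $t\ge1+\log(5/\delta)$. When $\lambda=\gamma<1$, it follows that $V(0)\ge c\delta^\gamma$.

The last assertion holds because the output has the same law for both problems. ■

For Lipschitz value functions and $n\le2m$, the cost in Corollary 6.1 is also optimal, up to logarithms.

PROPOSITION 7.2 *Let $U=[0,1]^m$ and $b\in\{0,\infty\}$. There is a family of problems as in Corollary 6.1, with $\gamma=1$ and uniform constants, on which any method based on point evaluations needs at least $c\varepsilon^{-d-m}$ evaluations to reach uniform accuracy $\varepsilon\le1$ on $\Omega$ with probability $2/3$.*

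*Proof.* We use the standard hidden bump argument. Let $g(y)$ consist of the last $q$ coordinates, and take $f=(0,z)$, $\lambda=1$, $\alpha=0$ and $r_0=1$. If $\ell$ does not depend on $z$, then $V(x)=\min_u\ell(x,u)$.

Choose at least $c\varepsilon^{-d-m}$ points $P_j\in\Omega\times U$ at mutual distances at least $6\varepsilon$. Consider $\ell=0$ and

$$\ell_j(y,u)=-\big(3\varepsilon-|(y,u)-P_j|\big)_+ .$$

No output is $\varepsilon$-accurate for both $0$ and $\ell_j$. So, on the input $0$, the method must evaluate at a point of $\{\ell_j\ne0\}$ with probability at least $1/3$. These sets are disjoint, and summing over $j$ gives the result. ■

REMARK 7.1 A change of scheme is necessary for (25). Take $g=y_3$, $f=(1,1,z)$, $\lambda=1$ and $\ell=\min(1,|y_1-y_2|)$. Then $V=\ell$ is Lipschitz and $V(0)=0$. The upwind value at the origin is

$$\int_0^\infty e^{-t}\,\mathbb E\min\big(1,\delta|N_1(t)-N_2(t)|\big)\,dt,$$

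where $N_1,N_2$ are independent Poisson processes of rate $1/\delta$. By the central limit theorem and Fatou's lemma, this is at least $c\sqrt\delta$ for small $\delta$. The same bound holds for the piecewise linear semi-Lagrangian scheme with time step $\delta/2$, on a triangulation containing the edges from $x+\delta e_1$ to $x+\delta e_2$. In that scheme $y_1-y_2$ performs a simple random walk with steps $\pm\delta$.

REMARK 7.2 We do not know whether the factor $1/\delta$ in the cost of Theorem 6.1 can be removed for a finite control set, or whether a deterministic algorithm can attain the same bounds.
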